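# Read, filter, repeat: the optimal state size for recurrent models that re-read their prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent language models compress their context into a fixed-size state, and repeating the prompt can reduce how large that state must be. Arora et al. (2024) explain this through set disjointness (SD). They show that a Based model reading two sets of $n$-bit tokens twice needs space $O(kn)$, where $k$ is the size of the smaller set. However, their kernel depends on the input, an input-independent kernel costs $O(k^2n)$, and their lower bound for $p$ reads is only $\Omega(k/p)$. We close these gaps for vocabularies of size at least $100$ times the product of the set sizes. (1) We determine the optimal state size up to absolute constants, for all set sizes, both data orders, and every number of reads from $2$ to about $k/\log^2k$. A causal linear attention model with random, input-independent weights attains it. For two sets of size $k$ read twice, the answer is $\Theta(k\log\log\log k)$ bits. (2) If no error is allowed, the optimum is $\Theta(kn/p)$ bits, attained by a constant-depth model with fixed weights. The first result also shows that every fixed number of reads leaves an unbounded gap between the two data orders.

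## 1 Introduction

Recurrent architectures such as Based [2], Mamba [3] and gated linear attention [4] generate text using memory that does not grow with the context. The price is that they must decide what to keep before they know what will be asked. Arora et al. [1] show that repeating the prompt, which they call *just read twice* (JRT), makes this decision easier. Their theory uses set disjointness, where the model must decide whether two sets share a token:

$$
\underbrace{\text{3 12 9 20 5}}_{\textbf{Set }A}\ *\ \underbrace{\text{14 9 2}}_{\textbf{Set }B}\quad\underbrace{\text{3 12 9 20 5 * 14 9 2}}_{\textbf{Second read}}\ \rightarrow\ \text{intersect}
$$

Let $A,B\subseteq\{0,1\}^n$ and $k=\min\{|A|,|B|\}$. The main theorem of [1] solves this task with a Based model in space $O(kn)$. The construction stores the smaller set using a kernel built from that set. With an input-independent kernel the bound becomes $O(k^2n)$, and both versions need an input-dependent convolution. *How much state does a model with input-independent weights need, and what does each further read save?*

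We answer both questions with matching bounds. Table 1 shows the simplest case.

| Result | Weights | State size |
|---|---|---|
| [1] | input-dependent kernel and convolution | $O(kn)$ numbers |
| [1] | input-dependent convolution | $O(k^2n)$ numbers |
| [1] | any recurrent model | $\Omega(k)$ bits |
| Theorem 3 | fixed, correct on every input | $\Theta(kn)$ bits |
| Proposition 1 and Theorem 2 | random, bounded error on each input | $\Theta(k\log\log\log k)$ bits |

*Table 1: Two reads with $|A|=|B|=k$ and $2^n\ge100k^2$.*

**Filtering in place of storing.** Our main model never stores either set. Each attention layer holds a Bloom filter of the tokens that survived the layer below, following the alternating protocols of Håstad and Wigderson [8] and Sağlam and Tardos [9]. We make each filter depend only on its predecessor. Layers can then be cleared and reused as a pipeline, which turns extra reads into a smaller state.

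**Understanding the remaining role of data order.** Known communication lower bounds do not match this model when the larger set comes first, or when the number of reads is just above $\frac12\log^*k$. We prove a bound that matches throughout. It follows how strongly the successive states can single out one planted common token.

Our contributions are: (1) a lower bound for all recurrent models (Proposition 1), (2) a linear attention model that matches it (Theorem 2), and (3) an optimal error-free model (Theorem 3). Proofs are in Appendix B.

## 2 Background

This section fixes the task and the models. Appendix A discusses earlier work.

**Repeated prompts.** An input lists $A$ in any order, then a separator, then $B$ in any order. A JR-$p$ prompt consists of $p$ identical copies of the input, so JRT is the case $p=2$. We write

$$a=|A|,\quad b=|B|,\quad k=\min\{a,b\}\ge1,\quad m=\max\{a,b\},\quad\lambda=m/k,\quad N=a+b+1.$$

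A model may depend on $a,b,n,p$, but not otherwise on the sets. Remark B.4 treats an unknown order.

**Recurrent models.** A recurrent model with *state size* $S$ updates a state in $\{0,1\}^S$ by an arbitrary function of the previous state, the current token and the position. It answers from its final state. These functions may depend on random weights drawn independently of the input. The model *solves SD* if it is correct on each input with probability at least $2/3$. It solves SD *exactly* if its weights are fixed and it is always correct.

**Causal Based models.** We use residual stacks of two layer types from the theory in [1]. An MLP layer computes $\mathrm{ReLU}(\mathbf u\mathbf W^1+\mathbf B^1)\mathbf W^2+\mathbf B^2$, where, as in [1], the biases have one row per position. A linear attention layer [5] has several heads. A head obtains $\mathbf q_i,\mathbf k_i\in\mathbb R^f$ and $v_i\in\mathbb R$ as affine functions of row $i$, and computes

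$$\mathbf s_0=\mathbf 0,\qquad\mathbf s_i=\gamma_i\mathbf s_{i-1}+v_i\mathbf k_i,\qquad y_i=\langle\mathbf q_i,\mathbf s_i\rangle.$$

The preceding MLP layers supply the feature maps, and we need no convolutions. The gate $\gamma_i\in\{0,1\}$ depends only on the position. The model is *ungated* if every $\gamma_i$ equals $1$, as in ordinary linear attention.

We count state in bits. Each state coordinate is a nonnegative integer held in a register that saturates at its largest value, and the state size is the total length of the registers. In our constructions saturation never changes the answer. Our upper bounds therefore also bound the number of state coordinates in exact arithmetic, which is the measure used for Based in [1].

## 3 Understanding the memory cost of re-reading

### 3.1 Analysis of state size and communication complexity

Logarithms are base $2$, and all implied constants are absolute. Define

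$$L_0=k,\qquad L_{j+1}=\log\max\{L_j,1\},\qquad\Delta=\min\{j\ge0:L_j\le2\lambda\}.$$

Thus $L_j$ is the $j$-fold logarithm of $k$, and $\log^*k=\min\{j:L_j\le1\}$. The optimal state size is given by

$$
\Phi(a,b,p)=\underbrace{\frac{k\log(2\lambda)}{\max\{1,\,2p-\Delta\}}}_{\Phi_1}+\underbrace{a\log\Big(1+\frac ka\,L_{2p-2}\Big)}_{\Phi_2}.
$$

Only $\Phi_2$ depends on which set comes first.

We begin by strengthening the $\Omega(k/p)$ lower bound of [1] (Appendix B.3).

**Proposition 1.** *Let $p\ge2$ and $2^n\ge100ab$. Every recurrent model that solves SD from a JR-$p$ prompt has state size $\Omega(\Phi(a,b,p))$.*

The same bound holds for general associative recall with $a$ key-value pairs and $b$ queries, answered during or after the last read. This follows from the reduction in [1], which takes $A$ as the keys and $B$ as the queries.

Our main theorem says that linear attention attains this bound (Appendix B.1).

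**Theorem 2.** *Let $2\le p\le2+k/\log^2(2k)$, and let $n$ be arbitrary. There is a causal Based model with random, input-independent weights that solves SD from a JR-$p$ prompt with state size $O(\Phi(a,b,p))$.*

*The model is always correct on intersecting sets, and errs with probability at most $0.03$ on disjoint sets. It has size $\mathrm{poly}(n,N)$ and at most $\min\{2p,\Delta+2\}$ attention layers. It is ungated for $p=2$. For larger $p$, it can be made ungated at the cost of a factor $p$ in the bound.*

Finally, we remove the input-dependent kernel and convolution of [1] while keeping correctness on all inputs (Appendix B.2).

**Theorem 3.** *For every $p\ge2$ there is an ungated causal Based model that solves SD exactly from a JR-$p$ prompt with state size at most*

$$4(n+1)\Big\lceil\frac{k}{p-1}\Big\rceil+1.$$

*It has two attention layers, $O(1)$ MLP layers and width $\mathrm{poly}(k,n)$. If $2^n\ge100ab$, every recurrent model that solves SD exactly has state size at least $kn/(4p)$. The optimum is then $\Theta(kn/p)$ for $2\le p\le k+1$.*

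### 3.2 Consequences for data order and the number of reads

Here $k$ is large, $2^n\ge100ab$, and $p$ is in the range of Theorem 2.

**Two reads.** The optimal state size is

$$
\begin{cases}
\Theta\big(k\log(2\lambda)+k\log\log\log k\big)&\text{if the smaller set comes first,}\\[2pt]
\Theta\big(k\log(2\lambda)+m\log(1+\lambda^{-1}\log\log k)\big)&\text{if the larger set comes first.}
\end{cases}
$$

Neither expression involves the token length $n$.

**Order still matters.** Fix $p$ and take $\lambda=\lceil L_{2p-2}\rceil$. The optimum is $\Theta(kL_{2p-1})$ with the smaller set first and $\Theta(kL_{2p-2})$ with the larger set first. So the worse order needs exponentially more bits per element of the smaller set. For $p=2$, the two orders agree up to constants once $\lambda\ge\log k$.

**Further reads act in two phases.** For $a=b=k$ the optimum is

$$
\Theta(kL_{2p-1})\quad\text{if }2p\le\log^*k,\qquad\qquad\Theta\Big(\frac{k}{2p-\log^*k}\Big)\quad\text{if }2p>\log^*k.
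$$

Each early read applies two more logarithms to the cost per element. Only the reads beyond $\frac12\log^*k$ divide the state size.

## 4 Conclusion

We determined the state size that recurrent models need for set disjointness with repeated prompts, and showed that linear attention with input-independent weights achieves it. As in the theory of [1], we use unnormalized attention and constructed weights, and we count only the state carried between tokens. We make no claim about what training finds. Our lower bounds assume $2^n\ge100ab$. The upper bounds hold for smaller vocabularies too, but need not be tight there.

---

The appendix has two parts:

1. Appendix A relates our results and techniques to earlier work.
2. Appendix B proves the upper bounds and then the main lower bound.

## A Extended related work discussion

**Memory and recall.** The closest work is [1], whose task and architecture we adopt. Arora et al. [2] prove state lower bounds for recall with one read. Koren et al. [21] interpret recall in Mamba as hashing, and find that one read requires state proportional to the number of facts times the logarithm of the vocabulary size. Our bounds concern several reads and a Boolean answer.

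**Sparse set disjointness.** For two sets of size $k$, Håstad and Wigderson [8] obtain $O(k)$ communication by having the players alternately shrink each other's sets. Sağlam and Tardos [9] show that with $r\le\log^*k$ messages, $O(kL_r)$ bits suffice in total and some message needs $\Omega(kL_r)$ bits. Brody et al. [10] prove a similar lower bound for small error, and Huang et al. [11] study the dependence on the error. For unequal sets, the total communication is $\Omega(k\log(2\lambda))$; see Pătraşcu [12] for a stronger asymmetric statement.

Together these give the state lower bound $\Omega(kL_{2p-1}+k\log(2\lambda)/p)$, with the first term present for $2p-1\le\log^*k$. In particular, the equal-size case of Proposition 1 in that range is due to [9]. Proposition 1 exceeds the combined bound by unbounded factors:

- For $p=2$ and $a/b\approx\log\log k$, it gives $k\log\log k$ in place of $k\log\log\log k$.
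- For $a=b$ and $2p\approx\log^*k+\sqrt{\log^*k}$, it gives $k/\sqrt{\log^*k}$ in place of $k/\log^*k$.

The protocols of [8, 9] let each player keep its whole set and all past messages, so they do not by themselves bound a recurrent state.

**Techniques we build on.** The alternating filters and their tower-like schedule come from [8, 9]. Bloom filters are from [13], and cascades of them appear in [14]. We add the pipeline, the schedules for unequal sets, and the realization in linear attention. The error-free model uses the power-sum representation of a set [17, 18], and its lower bound is the standard rank argument.

Our main lower bound combines the pinning lemma [15, 16] with truncated likelihood ratios. Entropy bounds on the tails of such ratios are also used in [11]. Pinning lets us handle constant error without the isoperimetric inequality of [9].

## B Theoretical results

**Notation.** Let $[t]=\{1,\dots,t\}$. Ignoring separators, a JR-$p$ prompt has $2p$ *segments*. The odd segments list $A$ and the even ones list $B$. If $a=b$, we call $A$ the smaller set.

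**Lemma B.1.** *Let $p\ge2$.*

1. *$L_{j+1}\le\frac23L_j$, and $L_j=2^{L_{j+1}}$ whenever $L_j\ge1$.*
2. *$L_{\Delta+1}\le\log(2\lambda)$, and $L_j>\log(2\lambda)\ge1$ for $1\le j\le\Delta$. Also $\Delta\le\log^*k$, and $\Delta\ge2$ implies $\lambda<\log k$.*
3. *$\Phi_2\le2kL_{2p-2}$. If $2p\ge\Delta+3$, then $\Phi_2=O(\Phi_1)$. If $2p\le\Delta+2$, then $\Phi_1\ge\frac12k\log(2\lambda)$.*

*Proof.* Part 1 uses $\log x\le2x/3$. Part 2 follows from $L_\Delta\le2\lambda$ and from $L_j>2\lambda$ for $j<\Delta$. For part 3, use $\log(1+u)\le2u$. When $2p\ge\Delta+3$, parts 1 and 2 give

$$L_{2p-2}\le(2/3)^{2p-\Delta-3}\log(2\lambda)=O\big(\log(2\lambda)/(2p-\Delta)\big).$$

The last assertion is immediate from the definition of $\Phi_1$. ∎

**Lemma B.2.** *Let $z$ be an integer-valued affine function of the current row, whose constant term may depend on the position. One MLP layer computes $\mathbb 1[z\ge1]$ with two hidden units. If $0\le z\le M$, one layer computes any vector-valued function $g(z)$ with $2M$ hidden units. Consequently, $O(1)$ MLP layers of polynomial width compute any threshold circuit of constant depth and polynomial size.*

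*Proof.* We have $\mathbb 1[z\ge1]=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$ and

$$g(z)=g(0)+\sum_{j=1}^M\big(g(j)-g(j-1)\big)\mathbb 1[z\ge j].$$

Write each result to fresh coordinates of the residual stream. ∎

### B.1 Based Solving SD with Random Weights

We first analyze a cascade with arbitrary parameters, and then choose them.

#### B.1.1 A Pipeline of Filters

**Proposition B.3.** *Let $\delta\in\{0,1\}$ and integers $R,t\ge1$ satisfy $\delta+R+2t-1\le2p$. Let $X_j\in\{A,B\}$ be the set in segment $\delta+j$. Let $d_0=0$, and let $d_1,\dots,d_R$ be positive integers with $2^{d_R}\ge100m$. There is a causal Based model with $R+1$ attention layers that has the error guarantee of Theorem 2 and state size*

$$O\bigg(\sum_{j=1}^Rd_j\Big(\frac{|X_j|\,2^{-d_{j-1}}}{t}+\log(2tR)\Big)\bigg).\tag{1}$$

*It is ungated if $t=1$. Its size is polynomial in $n,N,p$ and the quantity in (1).*

*Proof.* Put

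$$\kappa_j=\big\lceil6|X_j|2^{-d_{j-1}}/t+\log(100tR)\big\rceil.$$

For now, let $\pi:\{0,1\}^n\to[t]$ and $h_{j,i}:\{0,1\}^n\to[2\kappa_j]$, for $j\in[R]$ and $i\in[d_j]$, be independent uniformly random functions. For each class $c\in[t]$ define

$$
\begin{aligned}
C_{c,1}&=\{x\in X_1:\pi(x)=c\},\\
C_{c,j+1}&=\{x\in X_{j+1}:\pi(x)=c\text{ and }h_{j,i}(x)\in h_{j,i}(C_{c,j})\text{ for all }i\in[d_j]\}.
\end{aligned}
$$

The model answers "intersect" if and only if some $C_{c,R+1}$ is nonempty.

*Correctness.* An element $x\in A\cap B$ belongs to every $C_{\pi(x),j}$, so intersecting inputs are answered correctly.

Suppose $A\cap B=\emptyset$, so that $X_j\cap X_{j+1}=\emptyset$. Condition on $\pi$, on the hash functions of levels below $j$, and on the values of all $h_{j,i}$ on $X_j$. This fixes $C_{c,j}$. If $|C_{c,j}|\le\kappa_j$, each $h_{j,i}(C_{c,j})$ covers at most half of its range. The class-$c$ elements of $X_{j+1}$ then enter $C_{c,j+1}$ independently, each with probability at most $2^{-d_j}$. Averaging the resulting binomial bound over $\pi$ gives, for every $z\ge0$,

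$$\Pr\big[|C_{c,j}|\le\kappa_j,\ |C_{c,j+1}|>z\big]\le\Pr\big[\mathrm{Bin}(|X_{j+1}|,2^{-d_j}/t)>z\big].\tag{2}$$

Also $|C_{c,1}|\sim\mathrm{Bin}(|X_1|,1/t)$.

The Chernoff bound states that a binomial variable $Z$ satisfies $\Pr[Z\ge z]\le2^{-z}$ for $z\ge6\,\mathbb EZ$. So, for each $c$ and $j\le R$, the probability that $j$ is the first level with $|C_{c,j}|>\kappa_j$ is at most $1/(100tR)$. These events have total probability at most $0.01$. By (2) with $j=R$ and $z=0$, the probability that none of them occurs and the answer is wrong is at most $m2^{-d_R}\le0.01$.

*Computing the hash functions.* Multiply each token by a uniformly random matrix over $\mathbb F_2$ with $\lceil\log(50N^2)\rceil$ rows. This map is injective on $A\cup B$ except with probability $0.01$. Read $\pi(x)$ and the one-hot encodings of all $h_{j,i}(x)$ from an independent random table, indexed by the $O(N^2)$ possible images. Given injectivity, these values have the distribution assumed above on $A\cup B$. The total error is therefore at most $0.03$.

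Each parity is a function of an integer in $[0,n]$, and the table is a function of a nonnegative integer of size $O(N^2)$. Lemma B.2 computes both.

*The attention layers.* At a position holding an element $x$, define a bit $v^{(j)}$ for each $j\in[R+1]$. It equals $1$ exactly when both of the following hold:

- the position lies in segment $\delta+j+2(\pi(x)-1)$;
- either $j=1$, or every head of attention layer $j-1$ has positive output at this position.

At separators, $v^{(j)}=0$. By Lemma B.2, $O(1)$ MLP layers placed before attention layer $j$ compute this bit.

For $j\le R$, layer $j$ has $d_j$ heads of dimension $2\kappa_j$. Head $i$ uses the one-hot encoding of $h_{j,i}(x)$ as both query and key, and $v^{(j)}$ as its value. Its gate is $0$ at the first position of segment $\delta+j+2(c-1)$ for each $2\le c\le t$, and is $1$ elsewhere. Layer $R+1$ has one coordinate, which sums $v^{(R+1)}$.

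We claim that in segment $\delta+j+2(c-1)$, the bit $v^{(j)}$ indicates membership in $C_{c,j}$. This is clear for $j=1$. Suppose it holds for $j$. Layer $j$ starts that segment empty or is cleared there, and nothing is written to it in the next segment. Throughout the next segment, the state of head $i$ therefore has support $h_{j,i}(C_{c,j})$. This proves the claim for $j+1$.

The last segment needed is $\delta+R+2t-1\le2p$. So the final state of layer $R+1$ is positive exactly when some $C_{c,R+1}$ is nonempty. All updates are nonnegative and only supports are used, so one-bit saturating registers give the same answer. The state size is $1+\sum_j2\kappa_jd_j$, which is bounded by (1). ∎

#### B.1.2 Choosing the Filters

*Proof of Theorem 2.* For $i\ge1$ let $D_i=\lceil\log(100\lambda)+2L_i\rceil$. Then $2^{D_1}\ge100\lambda k^2\ge100m$. For $1\le i\le\Delta$, Lemma B.1 gives $D_i=O(L_i)$ and $m2^{-D_{i+1}}\le k/L_i^2$. These $L_i$ exceed $1$ and decrease geometrically, and $D_{\Delta+1}=O(\log(2\lambda))$. Hence

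$$\sum_{i=1}^{\Delta}D_i\,m2^{-D_{i+1}}=O(k),\qquad\sum_{i=1}^{\Delta+1}D_i=O(\log N).\tag{3}$$

In every case below, $R\le\Delta+1$ and $\sum_jd_j=O(\log N)$. The terms $\log(2tR)$ in (1) thus contribute $O(\log p\log N)$. This is $O(\Phi_1)$, because

$$\log N\le2\log(2k)\log(2\lambda),\qquad\Phi_1\ge\frac{k\log(2\lambda)}{2p},\qquad p\log p\,\log(2k)=O(k).$$

We omit this contribution from now on.

The *standard choice* takes $\delta$ so that $X_1$ is the smaller set, and sets $d_j=D_{R-j+1}$. By (3), levels $2,\dots,R$ cost $O(k/t)$ together. The state size is therefore

$$O\Big(\frac kt\big(\log(2\lambda)+L_R\big)\Big).\tag{4}$$

Write $L=L_{2p-2}$.

*Case 1: $2p\ge\Delta+3$.* Use the standard choice with $R=\Delta+1$ and $t=\lfloor(2p-\Delta-1)/2\rfloor\ge(2p-\Delta)/4$. Since $L_R\le\log(2\lambda)$, the bound (4) is $O(\Phi_1)$.

In the remaining cases $2p\le\Delta+2$, so $k\log(2\lambda)=O(\Phi_1)$. We take $t=1$.

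*Case 2: $a=k$.* Use the standard choice with $\delta=0$ and $R=2p-1$. Then $kL_R\le k\log(1+L)=\Phi_2$.

*Case 3: $a>k$ and $L\le\lambda$.* Use the standard choice with $\delta=1$ and $R=2p-2$. Since $u\le\log(1+u)$ on $[0,1]$, we have $kL_R\le m\log(1+L/\lambda)=\Phi_2$.

*Case 4: $a>k$ and $L>\lambda$.* Take $\delta=0$ and $R=2p-1$. Set $d_1=\lceil\log(1+L/\lambda)\rceil$, and $d_j=D_{R-j+1}$ for $j\ge2$. Here $\Phi_2\ge m$. Level $1$ costs $O(md_1)=O(\Phi_2)$. Level $2$ costs

$$O(D_{2p-2}\,k2^{-d_1})=O(L\cdot k\lambda/L)=O(m).$$

The other levels cost $O(k)$ by (3).

In each case $\delta+R+2t-1\le2p$, so Proposition B.3 applies and $R+1\le\min\{2p,\Delta+2\}$. Gates occur only in Case 1, where $t\le p-1$. Thus there are none for $p=2$, and taking $t=1$ in general loses at most a factor $p$. ∎

**Remark B.4.** Suppose $k<m$ are known but the order is not. Run the models for both orders side by side, and use one more bit to record whether position $k+1$ holds the separator. That bit selects the answer. For two reads, the state size is $O(k\log(2\lambda)+kL_2)$. The same device applies to Theorem 3.

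### B.2 Based Solving SD Exactly

We use two published facts.

- Iterated addition, iterated multiplication and division with remainder of binary integers have threshold circuits of constant depth and polynomial size [19].
- For $M\ge2k$, the disjointness matrix of the $k$-subsets of $[M]$ has eigenvalues $(-1)^j\binom{M-k-j}{k-j}$ for $0\le j\le k$ [20]. In particular it has full rank.

*Proof of Theorem 3.* Let $\kappa=\lceil k/(p-1)\rceil$. Split the smaller set by position into $p-1$ consecutive blocks of size at most $\kappa$. Each of its first $p-1$ occurrences is followed by an occurrence of the larger set. We test block $c$ during the $c$-th such pair of segments.

*Storing a block.* Fix a prime $Q$ with $2^n<Q<2^{n+1}$, and identify tokens with $1,\dots,2^n$. Note that $\kappa\le2^n<Q$. Let $\beta=2^{\lceil\log(2\kappa)\rceil}$, so that $\log\beta\le n+1$.

For each $j\in[\kappa]$ and each base-$\beta$ digit of $(x^j\bmod Q)$, use one head with scalar query and key equal to $1$. In the $c$-th occurrence of the smaller set, for $c\le p-1$, its value is minus that digit on block $c-1$ and plus that digit on block $c$. Here block $0$ is empty. All other values are $0$.

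Each state stays in $[0,\kappa(\beta-1)]$, so it fits in $2\log\beta$ bits. The total number of bits is

$$\kappa\Big\lceil\frac{n+1}{\log\beta}\Big\rceil\cdot2\log\beta\le4\kappa(n+1).$$

During the following segment, the heads output the digit sums of the current block $C$. These determine $P_j=\sum_{x\in C}x^j\bmod Q$ for all $j\in[\kappa]$.

*Testing membership.* In $\mathbb F_Q[z]$ we have

$$\prod_{x\in C}(1-xz)\equiv\sum_{i=0}^{\kappa}\frac1{i!}\Big(-\sum_{j=1}^{\kappa}\frac{P_j}{j}z^j\Big)^i\pmod{z^{\kappa+1}}.\tag{5}$$

Over the rationals, with unreduced power sums, this is the power series identity $\exp\ln F=F$. All denominators are coprime to $Q$, so it reduces modulo $Q$. Write the left side as $\sum_{j=0}^\kappa c_jz^j$. For a token $y$,

$$\sum_{j=0}^\kappa c_jy^{\kappa-j}=y^{\kappa-|C|}\prod_{x\in C}(y-x),$$

and this vanishes in $\mathbb F_Q$ exactly when $y\in C$.

*Depth and width.* The head outputs are nonnegative integers of size $O(\kappa^2)$, so Lemma B.2 converts them to binary. To evaluate (5), replace $1/i!$ and $-P_j/j$ by their representatives in $[0,Q)$. The right side becomes a polynomial with nonnegative integer coefficients, each at most $(\kappa+1)Q(\kappa Q)^\kappa$. This is below $2^J$ for some $J=O(\kappa n)$. Evaluate the polynomial at $z=2^J$, read its coefficients from blocks of $J$ bits, and reduce them modulo $Q$.

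The values fed to the heads, the sums $P_j$, this evaluation and the final test each take a constant number of stages of the arithmetic in [19]. By Lemma B.2 they need $O(1)$ MLP layers of width $\mathrm{poly}(k,n)$. A second attention layer, with one bit of state, records whether any scheduled test succeeds.

*Lower bound.* Reserve $m-k$ tokens to pad the larger set. This leaves $M\ge2^{n-1}$ tokens, and $2^n\ge100k^2$ gives $M/k\ge2^{n/2}$. Two players holding $k$-subsets of these tokens can run the model by exchanging $2p-1$ states and one answer bit. The protocol has at most $2^{2pS}$ transcripts, each defining a monochromatic rectangle of the disjointness matrix. Comparing with the rank gives

$$2^{2pS}\ge\binom Mk\ge(M/k)^k\ge2^{kn/2}.\qquad∎$$

### B.3 Lower Bound for Recurrent Models

Assume $2^n\ge100km$, and fix a model that solves SD with state size $S$. Necessarily $S\ge1$. Two players holding $A$ and $B$ can simulate the model, using its weights as public randomness. They alternately send $r=2p-1$ states, starting with the holder of $A$. The holder of $B$ then announces the answer as message $r+1$.

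#### B.3.1 Two Standard Tools

**Lemma B.5.** $S=\Omega(k\log(2\lambda)/p)$.

*Proof.* Deciding disjointness of arbitrary subsets of an $M$-element universe with error $1/3$ requires $\Omega(M)$ bits of public-coin communication [6, 7]. Let $j=\max\{1,\lfloor\log\lambda\rfloor\}$ and $M=kj$. Split such an instance into blocks $x_i,y_i\subseteq[j]$ for $i\in[k]$. The sets

$$\{(i,x_i):i\in[k]\}\qquad\text{and}\qquad\{(i,z):i\in[k],\ z\subseteq[j],\ z\cap y_i\ne\emptyset\}$$

intersect exactly when the original sets do. The first has size $k$. The second has size at most $k(2^j-1)\le m$, and we pad it to size $m$ with reserved tokens. At most $3m$ tokens are needed. Hence $2pS=\Omega(kj)$. ∎

Mutual information is measured in nats. For a random vector $W=(W_1,\dots,W_K)$ put

$$\mathrm{dep}(W)=\frac1{K^2}\sum_{i,j\in[K]}I(W_i;W_j).$$

We write $\mathrm{dep}(W\mid Z)$ for this quantity under the conditional law of $W$. It is a function of $Z$. Part 1 below is the pinning lemma [15, 16].

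**Lemma B.6.** *Suppose each $W_i$ takes at most $\sigma$ values.*

1. *For every integer $T\ge1$ there is $P\subseteq[K]$ with $|P|<T$ and $\mathbb E\,\mathrm{dep}(W\mid W_P)\le(\ln\sigma)/T$.*
2. *If $g$ takes values in $[0,H]$, then $\mathrm{Var}\big(\frac1K\sum_ig(W_i)\big)\le H^2\sqrt{\mathrm{dep}(W)}$.*

*Proof.* For any indices $i_0,\dots,i_T$, the chain rule gives

$$\sum_{j=1}^TI(W_{i_0};W_{i_j}\mid W_{i_1},\dots,W_{i_{j-1}})\le\ln\sigma.$$

Average over independent uniform indices. Some $j$ and some choice of $P=\{i_1,\dots,i_{j-1}\}$ then give part 1.

For part 2, Pinsker's inequality bounds $\mathrm{Cov}(g(W_i),g(W_j))$ by $H^2\sqrt{I(W_i;W_j)/2}$. Average over $i,j$ and use concavity of the square root. ∎

#### B.3.2 Following a Planted Token

In this subsection we assume

$$k\ge k_0,\qquad\lambda\le\log k,\qquad r\le\log k,\tag{6}$$

where $k_0\ge30$ is a sufficiently large absolute constant.

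**The input distributions.** Let $\Lambda=\lfloor\lambda\rfloor$ and $\mathcal U=[k]\times[\Lambda]\times[50k]$. The player with the smaller set partitions $\mathcal U$ into $k$ *cells* by the first coordinate. The other player partitions it into $k\Lambda\ge m/2$ cells by the first two coordinates. Each player picks one uniform element from each of its cells, all independently. The larger set is padded to size $m$ with fixed tokens outside $\mathcal U$, which we ignore below.

Let $w$ be an independent uniform element of $\mathcal U$, not shown to the players. Let $\mu$ be the joint law of the sets and $w$. All expectations below are under $\mu$. Let $\nu$ be $\mu$ conditioned on $w$ belonging to both sets.

Under $\mu$, the expected size of the intersection is $k\cdot k\Lambda/|\mathcal U|=1/50$. Under $\nu$, the sets always intersect. Let $\mathcal D$ be the event that the answer is "disjoint". By averaging, we can fix the weights so that

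$$\mu(\mathcal D)-\nu(\mathcal D)\ge\tfrac23\cdot\tfrac{49}{50}-\tfrac13=0.32.\tag{7}$$

The protocol is now deterministic. Let $W^\ell$ be the set of the sender of message $\ell$, viewed also as a vector indexed by its $K_\ell$ cells. Thus $W^{\ell+2}=W^\ell$.

**Pinning.** We lengthen each of the first $r$ messages. After sending the state, the sender considers the $\mu$-conditional law of its vector given everything sent so far. It applies Lemma B.6(1) to this law with $T=\lceil\sqrt k\rceil$, and appends the coordinates in $P$. The set $P$ is determined by the transcript.

Cells have at most $50k\log k$ elements, so this adds $O(\sqrt k\log k)$ bits. By Lemma B.5 and (6), that is at most $S$. We may thus take each of these messages to have exactly $2S$ bits. The answer is unchanged.

Let $\tau_\ell$ denote the first $\ell$ messages. By the rectangle property, the two sets are independent under $\mu$ given $\tau_\ell$, and a message does not change the conditional law of its receiver's set. It follows that

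$$\mathbb E\,\mathrm{dep}(W^{\ell+1}\mid\tau_\ell)=O\big(k^{-1/2}\log k\big)\qquad(0\le\ell\le r).\tag{8}$$

For $\ell\ge2$, this comes from the pinning in message $\ell-1$. For $\ell\le1$, the coordinates of $W^{\ell+1}$ are still independent, so only the diagonal terms contribute.

**Likelihood ratios.** Set $\rho_{-1}=\rho_0=1$ and

$$\rho_\ell=\frac{|\mathcal U|}{K_\ell}\,\mu\big(w\in W^\ell\mid w,\tau_\ell\big)\qquad(1\le\ell\le r+1).$$

This is the factor by which the transcript has changed the probability that the sender holds $w$. The corresponding factor for the receiver is $\rho_{\ell-1}$. By conditional independence, every event $E$ determined by $(w,\tau_\ell)$ satisfies

$$\nu(E)=\mathbb E[\rho_{\ell-1}\rho_\ell\mathbb 1_E].\tag{9}$$

Let $\psi(x)=x\ln x-x+1$, which is convex and nonnegative. We have $\mathbb E\rho_\ell=1$, and the coordinates of $W^\ell$ are independent and uniform. So, for $\ell\le r$,

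$$\mathbb E\psi(\rho_\ell)=\frac1{K_\ell}\sum_iI(W^\ell_i;\tau_\ell)\le\frac{I(W^\ell;\tau_\ell)}{K_\ell}\le\frac{2\ell S}{K_\ell}.\tag{10}$$

Now choose any *ceilings* $H_1,\dots,H_r\in[e^2,k^{1/10}]$, and put $H_0=1$. Define

$$G_\ell=\{\rho_j\le H_j\text{ for all }0\le j\le\ell\},\qquad E_\ell=G_{\ell-1}\setminus G_\ell,\qquad\varepsilon_\ell=\nu(E_\ell).$$

Thus $\varepsilon_\ell$ is the probability that the planted token first breaks a ceiling at message $\ell$. We show that a correct protocol must often break a ceiling, and then that doing so requires a large state.

**Lemma B.7.** *For every choice of ceilings, $\sum_{\ell=1}^r\varepsilon_\ell\ge1/4$.*

*Proof.* For $0\le\ell\le r$ put

$$F_\ell=\mathbb E[\rho_{\ell-1}\rho_\ell\mathbb 1_{G_\ell}\mid\tau_\ell],\qquad F'_{\ell+1}=\mathbb E[\rho_\ell\rho_{\ell+1}\mathbb 1_{G_\ell}\mid\tau_{\ell+1}].$$

Then $F_0=1$. For $1\le\ell\le r$ we have $F'_\ell\ge F_\ell$, and (9) gives $\mathbb E[F'_\ell-F_\ell]=\varepsilon_\ell$.

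Let $g_\ell(x)\in[0,H_\ell]$ be the value of $\rho_\ell\mathbb 1_{G_\ell}$ at $w=x$. The function $g_\ell$ is determined by $\tau_\ell$. Define

$$Y_\ell=\frac1{K_{\ell+1}}\sum_{x\in W^{\ell+1}}g_\ell(x).$$

Under $\mu$, the token $w$ is uniform and independent of the transcript. The definition of the ratios therefore gives

$$\mathbb E[Y_\ell\mid\tau_\ell]=F_\ell,\qquad\mathbb E[Y_\ell\mid\tau_{\ell+1}]=F'_{\ell+1}.$$

By Jensen's inequality, Lemma B.6(2) and (8),

$$
\begin{aligned}
\mathbb E|F'_{\ell+1}-F_\ell|&\le\big(\mathbb E\,\mathrm{Var}(Y_\ell\mid\tau_\ell)\big)^{1/2}\\
&\le H_\ell\big(\mathbb E\,\mathrm{dep}(W^{\ell+1}\mid\tau_\ell)\big)^{1/4}=O\big(k^{-1/40}\log^{1/4}k\big).
\end{aligned}
$$

By (6), these $r+1$ terms sum to at most $0.07$. Telescoping from $F_0$ to $F'_{r+1}$ yields

$$\mathbb E|F'_{r+1}-1|\le0.07+\sum_\ell\varepsilon_\ell.$$

The event $\mathcal D$ is determined by $\tau_{r+1}$. So (9) gives

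$$\nu(\mathcal D)\ge\nu(\mathcal D\cap G_r)=\mathbb E[F'_{r+1}\mathbb 1_{\mathcal D}]\ge\mu(\mathcal D)-0.07-\sum_\ell\varepsilon_\ell.$$

Comparing with (7) proves the lemma. ∎

**Lemma B.8.** *The following hold for every choice of ceilings and every $\ell_0\in[r]$.*

1. *For each $\ell\in[r]$,*
$$\varepsilon_\ell\le\frac{4H_{\ell-1}}{\ln H_\ell}\cdot\frac{\ell S}{K_\ell}.$$
2. *Fix a player, with $K$ cells. Suppose each message $\ell\le\ell_0$ of this player has $H_\ell=H$ and $H_{\ell-1}\le H'$. Then the sum of $\varepsilon_\ell$ over these messages is at most*
$$\frac{4H'}{\ln H}\cdot\frac{\ell_0S}{K}.$$
3. *Suppose $y=L_{r-\ell_0}\ge30$, $H_{\ell_0}\le y^{1/10}$, and $H_\ell=L_{r-\ell}^{1/10}$ for $\ell>\ell_0$. Then*
$$\sum_{\ell>\ell_0}\varepsilon_\ell=O\Big(\frac{\ell_0S}{k\,y^{9/10}}\Big).$$

*Proof.* For $x>H_\ell\ge e^2$ we have $\psi(x)\ge x(\ln x-1)\ge\frac12x\ln H_\ell$. On $E_\ell$ we have $\rho_{\ell-1}\le H_{\ell-1}$ and $\rho_\ell>H_\ell$. So (9) gives

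$$\varepsilon_\ell\le\frac{2H_{\ell-1}}{\ln H_\ell}\,\mathbb E[\psi(\rho_\ell)\mathbb 1_{E_\ell}].\tag{11}$$

Part 1 now follows from (10).

For part 2, let $\ell'\le\ell_0$ be the player's last message in this range. For each of its messages $\ell\le\ell'$, we have $\rho_\ell=\mathbb E[\rho_{\ell'}\mid w,\tau_\ell]$. Jensen's inequality gives

$$\mathbb E[\psi(\rho_\ell)\mathbb 1_{E_\ell}]\le\mathbb E[\psi(\rho_{\ell'})\mathbb 1_{E_\ell}].$$

The events $E_\ell$ are disjoint, so these terms sum to at most $\mathbb E\psi(\rho_{\ell'})$. Apply (10) and (11).

For part 3, let $\ell=\ell_0+j$ and $z=L_{r-\ell+1}\ge(3/2)^{j-1}y$. Then $H_{\ell-1}\le z^{1/10}$ and $\ln H_\ell=(z\ln2)/10$. Part 1 gives $\varepsilon_\ell=O\big((j+1)\ell_0S/(kz^{9/10})\big)$. Summing over $j\ge1$ proves the claim. ∎

#### B.3.3 Choosing the Ceilings

*Proof of Proposition 1.* We prove $S=\Omega(\Phi_1)$ and $S=\Omega(\Phi_2)$ separately.

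*The first term.* Let $q=\max\{1,2p-\Delta\}$, and let $C\ge5$ be a large absolute constant. If $p\le Cq$, Lemma B.5 gives $S=\Omega(\Phi_1)$.

Otherwise $\Delta\ge2p-q\ge p>C$. By Lemma B.1(2), $k$ is large, $\lambda<\log k$ and $r<2\log^*k$. So (6) holds when $C$ is large enough.

Put $\ell_0=q+4\le r$ and $y=L_{r-\ell_0}$. Since $r-\ell_0\le\Delta-5$, we have $y\ge L_{\Delta-5}$. Exponentiating $L_{\Delta-1}>2\lambda$ four times gives $y>2^{2^{16}\lambda}\ge e^{20}\lambda^5$. Choose

$$
H_\ell=\begin{cases}
e^2\sqrt\lambda&\text{if }\ell\le\ell_0\text{ and the sender holds the smaller set,}\\
e^2&\text{if }\ell\le\ell_0\text{ and the sender holds the larger set,}\\
L_{r-\ell}^{1/10}&\text{if }\ell>\ell_0.
\end{cases}
$$

These ceilings lie in $[e^2,k^{1/10}]$, and $H_{\ell_0}\le y^{1/10}$. Apply Lemma B.8(2) to each player and Lemma B.8(3) to the remaining messages. With Lemma B.7, this gives

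$$\frac14\le O\Big(\frac{\ell_0S}{k}\Big)\cdot\Big(\frac1{\log(2\lambda)}+\frac{\sqrt\lambda}{\lambda}+\frac1{y^{9/10}}\Big)=O\Big(\frac{qS}{k\log(2\lambda)}\Big).$$

Hence $S=\Omega(\Phi_1)$.

*The second term.* Write $L=L_{2p-2}=L_{r-1}$. If $2p\ge\Delta+3$, or if $L<k_0$, then Lemma B.1(3) gives $\Phi_2=O(\Phi_1)$ and we are done.

Otherwise $k\ge L\ge k_0$, $\Delta\ge2p-2\ge2$, and $r\le\log^*k+1$. So (6) holds. Put $u=kL/a$, so that $\Phi_2=a\log(1+u)$. Choose

$$H_1=e^2\sqrt{1+u},\qquad H_\ell=L_{r-\ell}^{1/10}\quad(2\le\ell\le r).$$

These lie in $[e^2,k^{1/10}]$, because $u\le L\le\log\log k$ and $H_2=2^{L/10}\ge8$.

Since $K_1\ge a/2$ and $K_2\ge k$, Lemma B.8(1) gives

$$\varepsilon_1=O\Big(\frac{S}{a\log(1+u)}\Big),\qquad\varepsilon_2=O\Big(\frac{S\sqrt{1+u}}{kL}\Big)=O\Big(\frac{S\sqrt{1+u}}{au}\Big).$$

The first is $O(S/\Phi_2)$. So is the second, because $\ln(1+u)\le u/\sqrt{1+u}$. Lemma B.8(3), with $\ell_0=2$ and $y=2^L$, gives

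$$\sum_{\ell>2}\varepsilon_\ell=O\Big(\frac{S}{k\,2^{9L/10}}\Big)=O\Big(\frac S{kL}\Big)=O\Big(\frac S{\Phi_2}\Big).$$

Lemma B.7 now yields $1/4\le O(S/\Phi_2)$. Together with the first term, $S=\Omega(\Phi_1+\Phi_2)$. ∎
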